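# Taste-Proof Reviews in Online Markets: Removing Prejudice from Ratings without Observing Social Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Reviews correct mistaken beliefs about minority workers, but they do not correct prejudice. An employer who dislikes a worker also rates him lower, and the rating passes the bias on to other employers and to the platform's algorithms. We show that in the labor market model of Monachou and Ashlagi this channel can be closed exactly. By randomizing the displayed rating within an arbitrarily short window, a platform can turn the reviews of prejudiced employers into reviews whose distribution depends on the worker's skill alone. The platform observes no social groups, no employer has to be unbiased, and tastes may change adversarially. We assume that employers take the rating at face value, that the same taste drives hiring and reviewing, and that hiring thresholds have a density bounded below. Only a smoothness bound on the review noise has to be known. When the noise distribution is known and smooth, one such review takes $O(\varepsilon^{-2})$ meetings in expectation for a window of length $\varepsilon$, and this order is optimal. Without randomization, the best and the worst worker can be indistinguishable. Finally, when jobs are rationed at rates below the lowest hiring probability, a group-blind policy based on these reviews can reward skill while making the long-run hiring gap zero.

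## 1 Introduction

Online platforms use customer ratings to rank workers, promote them and remove them. These ratings can carry the prejudice of the customers who wrote them. Hannák et al. [11] find that workers perceived to be black receive worse ratings on two freelance platforms, and Rosenblat et al. [18] explain how such ratings turn customer bias into employment decisions. Teng et al. [21] find that displayed ratings also transmit discrimination to customers who are otherwise neutral.

Monachou and Ashlagi [16] give a model in which both usual sources of discrimination can be studied. *Belief-based* bias fades as reviews accumulate, in line with the evidence [14]. *Taste-based* bias does not fade, and it enters the reviews themselves. Their directed matching policy reduces the discrimination gap by steering minority workers to unbiased employers. It therefore needs group labels and a supply of such employers. They close by asking whether decisions based on ratings reproduce human bias, what role rating design plays, and whether any platform policy can eliminate discrimination permanently.

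We study these questions for taste-based bias. Any deterministic rating system can be made to confuse the best worker with the worst (Theorem 1). A small amount of randomness changes the answer completely. The platform can then produce *taste-proof* reviews, whose distribution is exactly the same for all employer tastes that leave enough employers near the hiring margin. We characterize the review probabilities that can be produced this way (Theorem 2). For a known smooth noise distribution, we produce them in an optimal order of meetings (Theorem 3), and we can reproduce the law of the review sequence the worker would have received in a market without bias (Corollary 1). The displayed ratings approach the true skill at the best possible worst-case rate (Theorem 4). When jobs are rationed, any convergent allocation rule with feasible job rates can then be run with no long-run gap between equally skilled workers (Theorem 5).

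Earlier corrections use the protected attribute. Goel et al. [10] adjust ratings to limit their correlation with it, and Smit and Santos [20] tune the demographics of search results. Models of learning from self-selected reviews [1, 7] take the distribution of tastes to be fixed and known. Our protocols use one worker's own history and make no assumption about how skill is distributed across groups. They do rely on a feature of the model in [16]: the employer knows her taste when she hires, and her review reflects her realized utility.

The economic idea is that an employer who is just willing to hire expects zero surplus, whatever her prejudice. Her review therefore measures only how the worker compares with his rating. This is the logic of Becker's outcome test [2, 3] and of local and marginal treatment effects [12, 13], with the random rating as the instrument. Those methods yield estimates, whose errors still depend on tastes. Our contribution is to remove this dependence exactly, which matters when a platform takes irreversible decisions after a few reviews.

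Technically, we construct a *Bernoulli factory*, which samples exactly from a function of an unknown probability [9, 15, 17]. Classical factories take independent, identically distributed coins as input. Our inputs are chosen adaptively by an adversary, as in Santha–Vazirani sources [19]. For such sources, Beigi et al. [4, 5] extract nearly fair bits from a statistic that has mean zero under every adversary. In [5] the steps shrink near the boundary, an idea we also use. Here the output must be exact and must depend on an unknown parameter. We therefore maintain one martingale for every parameter value, as in estimation by betting [22], and steer them all to a common final value.

## 2 Model

We follow a single worker in the market of [16, Sections 2 and E.1]. His skill is an unknown $Q\in[0,1]$; the original model has $Q\in\{0,1\}$. He meets employers $k=1,2,\dots$.

**Actions and utility.** If employer $k$ hires the worker, she receives
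$$U_k=A_k-r_k+Q+P_k .$$
She knows her idiosyncratic value $A_k$ and her *taste penalty* $r_k$ beforehand. The ex post shocks $P_k$ are i.i.d. and independent of everything before them. We absorb their mean into $A_k$ and write $\Phi(z)=\mathbb P(z+P_k\ge0)$. Her *threshold* is $t_k=r_k-A_k$.

**Rating system.** The only information the platform shows about skill is a rating $x_k\in[0,1]$. As in [16], employers are naive and use the rating as the expected skill. Thus employer $k$ hires if and only if $x_k\ge t_k$. After hiring, she leaves a review with probability $\eta>0$, independently of everything else. The review is good if $U_k\geq 0$, which has probability
$$p^*(t_k)=\Phi(Q-t_k).$$
We call $p^*$ the worker's *response curve*. Let $v_k$ indicate that a review is left and $g_k$ that a good review is left. In [16] the rating is the prior-adjusted fraction of good reviews. We let the platform choose it.

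**Taste-based social bias.** Let $\mathcal F_{k-1}$ contain everything before meeting $k$, including the platform's earlier coin tosses. A *taste process* is any rule that specifies the law of $t_k$ given $\mathcal F_{k-1}$. It may depend on the worker's group, identity, skill and history. The platform may draw $x_k$ with fresh coins, so that $x_k$ and $t_k$ are independent given $\mathcal F_{k-1}$.

**Belief-based social bias.** In two results we also let employer $k$ expect skill $x_k+e_k$, where the *belief error* $e_k$ is determined together with her taste. Her threshold is then $t_k=r_k-A_k-e_k$, and her review is good with probability $\Phi(Q-t_k-e_k)$. The misspecified priors of [16] give $|e_k|=O(1/n)$ when the displayed review count is $n$. Unless stated otherwise, $e_k=0$.

**Review protocols.** A *window* is an interval $I=[x,x+\varepsilon]\subseteq[0,1]$ with $\varepsilon>0$. A *protocol on $I$* displays ratings in $I$ and observes only the worker's hires and reviews. After an almost surely finite number $T$ of meetings, it outputs a *certified review* $Y\in\{0,1\}$. It is *taste-proof* if $\mathbb P(Y=1)$ is the same for all taste processes satisfying Assumption 1 below.

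**Assumptions.** We use two assumptions.

**Assumption 1 (Marginal employers)** *For a known $\nu\in(0,1]$, we have $\mathbb P(t_k\in S\mid\mathcal F_{k-1})\ge\nu|S|$ for all $k$ and all Borel sets $S\subseteq[0,1]$.*

**Assumption 2 (Smooth noise)** *The function $\Phi$ is known and continuous. On a neighborhood of $[-1,1]$ it is $C^4$ with $\Phi'>0$.*

Assumption 1 holds if a positive fraction of employers are unbiased and $A_k$ has a density bounded below on $[-1,0]$. It also holds with no unbiased employers, if that density is bounded below on $[-1,\bar r]$ and each $r_k\in[0,\bar r]$ is set before $A_k$ is drawn. A protocol on $I$ needs the assumption only for $S\subseteq I$. The platform knows $\eta$, or a lower bound on it.

Assumption 1 survives conditioning on the past. Hence every guarantee below also holds conditionally on the history at which a protocol starts.

## 3 Effects of Taste-Based Social Bias on Ratings

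Prejudice lowers ratings even among employers who choose to hire. For example, let $A_k$ be uniform on $[-1,\bar a]$ and let $r_k=r\in[0,\bar a)$. Among employers who hire at rating $x$, the value $A_k-r$ is uniform on $[-x,\bar a-r]$. The chance of a good review therefore falls with $r$.

One might hope to repair this with a better rating formula, perhaps one that also counts rejections. No formula works for all tastes.

**Theorem 1 (Prejudice can imitate low skill)** *Under Assumption 2 there are $\nu_0,c>0$ such that the following holds for all $\nu\le\nu_0$ and all skills $Q_L<Q_H$. All taste processes below satisfy Assumption 1.*

*(i) Suppose that each $x_k$ is determined by the past. There are taste processes under which workers of skills $Q_L$ and $Q_H$ have identically distributed histories. The low-skilled worker faces i.i.d. employers. The high-skilled worker faces the same population, except that half of it applies a history-dependent taste penalty.*

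*(ii) For every window of length $\varepsilon$ there are i.i.d. taste processes for the two workers with the following property. If a protocol on that window gives them good reviews with probabilities that differ by $\Delta$, then $\mathbb E T\ge c\Delta^2/(\nu\varepsilon)^2$ for the low-skilled worker.*

All proofs are in the Appendix. Part (i) applies even to $Q_L=0$ and $Q_H=1$. With deterministic ratings, a decision based on the worker's history can be unaffected by tastes only if it is also unaffected by skill. Part (ii) shows what any use of randomization must cost, even if approximate fairness is enough.

## 4 Policy Design

### 4.1 Learning from marginal employers

Fix a window $I=[x,x+\varepsilon]$. At each meeting our protocols choose one of three displays, each with probability $1/3$. For $w\in C^1(I)$, the choice defines a weight $\ell_k(w)$:

| Display $x_k$ | Weight $\ell_k(w)$ |
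|---|---|
| $x+\varepsilon$ | $w(x+\varepsilon)$ |
| $x$ | $-w(x)$ |
| uniform on $I$ | $-\varepsilon w'(x_k)$ |

Let $\mu_k$ be $\eta/3$ times the conditional law of $t_k$, restricted to $(x,x+\varepsilon]$.

**Lemma 1** *For every taste process and every $w\in C^1(I)$ determined before meeting $k$,*
$$\mathbb E[v_k\ell_k(w)\mid\mathcal F_{k-1}]=\int w\,d\mu_k,\qquad \mathbb E[g_k\ell_k(w)\mid\mathcal F_{k-1}]=\int wp^*\,d\mu_k. \tag{1}$$

Employers who would hire at every rating in $I$ cancel out of (1). They may review in any way that does not depend on the random display. Tastes remain only through the unknown measures $\mu_k$, and the next results remove these as well.

### 4.2 Taste-proof reviews

We first drop Assumption 2. The platform knows only that the response curve on $I$ belongs to a given family.

**Theorem 2 (Exact taste-proof reviews)** *Let $I$ be any window, let $\Theta$ be a compact subset of $C^1(I)$ consisting of $[0,1]$-valued functions, and let $F:\Theta\to(0,1)$. The following are equivalent.*

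*(a) Some protocol on $I$ satisfies $\mathbb P(Y=1)=F(p^*)$ for every response curve $p^*\in\Theta$ and every taste process satisfying Assumption 1.*

*(b) $F$ is continuous.*

For example, suppose the platform knows only bounds on $|\Phi'|$ and $|\Phi''|$. The Arzelà–Ascoli theorem supplies a compact family $\Theta$. The choice $F(p)=(1+2p(x))/4$ gives a review that is good with probability exactly $(1+2\Phi(Q-x))/4$.

Theorem 2 does not bound the waiting time. For a known noise distribution we can match the lower bound of Theorem 1(ii). For $L\ge2$, let $\mathcal C_L$ be the set of *targets* $f\in C^3[0,1]$ with $\|f\|_{C^3}\le L$ and $1/L\le f\le1-1/L$.

**Theorem 3 (Optimal cost)** *Under Assumptions 1 and 2 there are $C,\varepsilon_0,b_0>0$, depending only on $\Phi,\eta,L$, with the following property. For every $f\in\mathcal C_L$ and every window of length $\varepsilon\le\varepsilon_0$, some protocol on that window satisfies*
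$$\mathbb P(Y=1)=f(Q),\qquad \mathbb E T\le\frac{C}{(\nu\varepsilon)^2}$$
*for all skills and all taste processes. If there are belief errors $|e_k|\le b\le b_0$, the same protocol keeps this time bound and satisfies $|\mathbb P(Y=1)-f(Q)|\le Cb$.*

For small $\nu$, exactness thus costs only a constant factor more than telling two skills apart.

One choice of target is of special interest. In the market of [16] without bias, a worker with rating $q$ receives a good next review with probability
$$f_q(Q)=\mathbb E[\Phi(Q+A)\mid A+q\ge0].$$

**Corollary 1 (Reviews of the unbiased market)** *In addition to Assumptions 1 and 2, suppose that $A$ has a known law with $A\le\bar a$ and $\mathbb P(A\ge0)>0$, and that $\Phi$ is $C^3$ with values in $(0,1)$ on $[-1,\bar a+1]$. Then the platform can produce certified reviews whose joint law is exactly that of the worker's successive reviews in the unbiased market. For any $\varepsilon\le\varepsilon_0$, it can keep each displayed rating within $\varepsilon$ of the rating computed from the certified reviews.*

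Randomizing ratings has a cost for employers. An employer whose threshold has density at most $\bar\nu$ loses at most $\bar\nu(x_k-Q)^2/2$ in expectation, relative to knowing $Q$. We therefore consider
$$\mathrm{Err}(K)=\mathbb E\sum_{k\le K}(x_k-Q)^2.$$

**Theorem 4 (Accuracy of displayed ratings)** *Fix $\Phi,\eta,\nu$ satisfying Assumptions 1 and 2. Some rating system produces i.i.d. certified reviews of mean $(1+2Q)/4$ and has $\mathrm{Err}(K)=O(\sqrt K)$, uniformly over skills and taste processes. If $\nu\le\nu_0$, every rating system has $\mathrm{Err}(K)=\Omega(\sqrt K)$ in the worst case over $Q\in[0,1]$ and i.i.d. taste processes.*

### 4.3 Certified Review (CR) policy

Prejudiced employers still reject some workers more often. When jobs are rationed, the platform can offset this through the number of meetings.

A worker now stays for $K$ periods and has at most one meeting per period. Let $W(K)$ be his expected number of jobs, which is the welfare of [16] without discounting. We assume that every meeting can lead to a hire:
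$$\mathbb P(t_k\le0\mid\mathcal F_{k-1})\ge h>0. \tag{2}$$

An *allocation rule* assigns to each record $(Y_1,\dots,Y_n)$ a window of length at most $\varepsilon_0$, a target in $\mathcal C_L$, and a *job rate*
$$\gamma_n\in\{0\}\cup[\underline\gamma,\bar\gamma],\qquad 0<\underline\gamma\le\bar\gamma<h.$$
Rate zero is permanent and means removal. Let $\mathbb P_Q$ be the law of an infinite record in which each review is good with its target probability. This law does not involve tastes.

The CR policy gives each worker a credit, initially zero. In each period it does the following.

1. **Matching.** If his credit is at least 1, the worker meets a randomly chosen employer.
2. **Learning.** The meeting, if there is one, advances the protocol of Theorem 3. When the protocol stops, its output joins the record and the next protocol starts.
3. **Accounting.** The credit rises by the job rate in force at the start of the period. It falls by 1 if he was hired.

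**Theorem 5 (No long-run discrimination gap)** *Suppose that Assumptions 1 and 2 and condition (2) hold, and that $\gamma_n\to\gamma_\infty$ almost surely under $\mathbb P_Q$. Under CR, the following hold for every taste process.*

*(i) $W(K)/K\to\mathbb E_Q\gamma_\infty$.*

*(ii) Suppose that the windows have a fixed length and that the rate is constant from a stopping time $n^*$ of the record onward, with $\mathbb E_Qn^*<\infty$. Then $W(K)=K\,\mathbb E_Q\gamma_\infty+O(1)$, uniformly over taste processes.*

*(iii) Suppose that the target is a fixed $f$ and that $\gamma_n=\Gamma(\bar Y_n)$, where $\bar Y_n$ is the average certified review, $\bar Y_0=1/2$, and $\Gamma:[0,1]\to[\underline\gamma,\bar\gamma]$ is continuous. Then (i) also holds with belief errors of size at most $b_n\le b_0$ during the $n$-th protocol, provided $b_n\to0$.*

*The expected number of meetings in a career is at most $\bar\gamma K/h$.*

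The last statement makes CR feasible in the steady state of a large market with at least $\bar\gamma/h$ employers per worker. Equally skilled workers then have the same expected long-run job rate, whatever groups they belong to. Part (ii) covers probation followed by promotion or removal. Under such a rule, an error in the law of the first few reviews can produce a gap proportional to $K$. With exact reviews the lifetime gap stays bounded.

## 5 Conclusion and Open Questions

In the model of [16], a platform can keep prejudice out of a worker's record without knowing who is prejudiced or against whom. It needs to randomize its ratings, and an arbitrarily short window suffices.

The results have limits. A hostility that appears only after hiring acts like a lower $Q$, and our protocols do not remove it. Lemma 1 excludes direct anchoring of reviews on the displayed rating, for which there is evidence [21]. Certified reviews have a taste-free law, but their arrival times do not. Theorem 5 accordingly concerns undiscounted welfare. It also makes no claim that majority workers keep all their former jobs.

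Several questions remain. Can the randomization be made to work for sophisticated employers, for instance by showing a random subset of certified reviews? What is the best waiting time when $\Phi$ is unknown? Our constants are large, and it would be useful to know how far they can be reduced.

# Appendix

Appendices A and B prove the results of Sections 3 and 4. Appendix C proves two self-contained sampling lemmas used for Theorem 3. Under Assumption 2, $\phi$ denotes a bound on $\Phi'$ near $[-1,1]$. Note that this assumption implies $0<\Phi(-1)<\Phi(1)<1$.

## A Proofs from Section 3

***Proof of Theorem 1.*** Let $\sigma=(1-\Phi(1))/2$ and $\nu_0=\sigma/2$. Choose $z^*>1$ with $\Phi(z^*)=1-\sigma$.

For $a\ge0$, consider a population whose threshold is uniform on $[0,1]$ with probability $\nu$, equals $-a$ with probability $1/2$, and equals $2$ otherwise. It satisfies Assumption 1. At rating $x$ the hiring probability is $1/2+\nu x$. The probability of a good review is $\eta G(x)$, where
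$$G(x)=\tfrac12\Phi(Q+a)+\nu\int_0^x\Phi(Q-t)\,dt.$$

Give the low-skilled worker $a_L=z^*-Q_L$. For a reference rating $q\in[0,1]$, give the high-skilled worker a value $a_H(q)$ solving
$$\Phi(Q_H+a_H)=1-\sigma-2\nu\int_0^q[\Phi(Q_H-t)-\Phi(Q_L-t)]\,dt.$$
The right side lies in $[\Phi(1),1-\sigma]$, so there is a solution with $1\le Q_H+a_H\le z^*$. Thus $0\le a_H<a_L$, and $a_L-a_H$ is a positive taste penalty. By construction,
$$|G_H(x)-G_L(x)|\le\nu\phi\,(Q_H-Q_L)\,|x-q|.$$

A meeting has four outcomes: rejection, a hire with no review, a good review and a bad review. The first two have equal probabilities for the two workers. The last two have probabilities at least $\eta\Phi(1)/2$ and $\eta\sigma/2$. Bounding relative entropy by the $\chi^2$ divergence, the two outcome laws at rating $x$ satisfy
$$\mathrm{KL}\le C_0\nu^2(Q_H-Q_L)^2(x-q)^2, \tag{A.1}$$
where $C_0$ depends only on $\Phi$.

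For (i), take $q=x_k$ at meeting $k$. This is allowed because $x_k$ is determined by the past. The conditional outcome laws then agree at every meeting.

For (ii), fix $q$ in the window. By (A.1) and the chain rule, the laws of the histories stopped at $T\wedge n$, including the platform's coins, have relative entropy at most $C_0\nu^2\varepsilon^2\mathbb E_LT$. Apply Pinsker's inequality to the event $\{T\le n,Y=1\}$ and let $n\to\infty$. This gives $2\Delta^2\le C_0\nu^2\varepsilon^2\mathbb E_LT$. ∎

## B Proofs from Section 4

***Proof of Lemma 1.*** For a fixed threshold $t$, averaging over the display gives
$$3\,\mathbb E[\mathbf 1\{x_k\ge t\}\ell_k(w)]=w(x+\varepsilon)\mathbf 1\{t\le x+\varepsilon\}-w(x)\mathbf 1\{t\le x\}-\int_Iw'(s)\mathbf 1\{s\ge t\}\,ds.$$
The right side equals $w(t)$ if $x<t\le x+\varepsilon$, and zero otherwise. Given the employer, the chance that a hire leads to a review is $\eta$, and the chance that it leads to a good review is $\eta p^*(t)$. Neither depends on the display. Averaging over the employer gives (1). ∎

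Under Assumption 2, with small belief errors $|e_k|\le b$, the same argument gives the first identity exactly. It gives the second up to an error of $\phi b\int|w|\,d\mu_k$.

The next lemma is the main step towards Theorem 2. It makes a function of the unknown curve flatter while preserving its expected value at the true curve.

**Lemma B.1.** *Let $\Theta$ be as in Theorem 2 and let $M:\Theta\to(0,1)$ be continuous. Using finitely many meetings, the platform can construct a random continuous $M':\Theta\to(0,1)$ such that, for every $p^*\in\Theta$ and every taste process satisfying Assumption 1,*
$$\mathbb E M'(p^*)=M(p^*),\qquad \mathbb P(\max M'-\min M'\le 1/2)\ge1/2.$$

*Proof.* Let $\lambda=\eta\nu/3$. Each $\mu_k$ has mass at most 1 and dominates $\lambda$ times Lebesgue measure on $I$. For $p,p'\in\Theta$, define
$$S_k(p',p)=g_k\ell_k(p'-p)-v_k\ell_k\big((p'-p)p\big).$$
By Lemma 1, its conditional mean is
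$$\bar S_k(p',p)=\int(p'-p)(p^*-p)\,d\mu_k.$$
The functions $S_k$ and $\bar S_k$ are bounded by a constant $B$ and are uniformly Lipschitz on $\Theta^2$ in the $C^1$ norm. Doob's $L^2$ inequality on a finite net of $\Theta^2$ therefore gives
$$\frac1n\max_{j\le n}\max_{p,p'}\Big|\sum_{k\le j}(S_k-\bar S_k)(p',p)\Big|\longrightarrow0 \tag{B.1}$$
in probability, uniformly over $p^*$ and the taste process.

By compactness, the $L^2$, supremum and $C^1$ metrics are uniformly equivalent on $\Theta$. Choose $r>0$ such that $\|p-p'\|_2\le r$ implies $|M(p)-M(p')|\le1/8$. Set
$$\theta=\min\{\min M,\,1-\max M\},\qquad\Lambda=\frac3{\lambda r^2},\qquad\zeta=\frac\theta{12\Lambda}.$$

*Stage 1.* Run $n$ meetings, and let $\hat p$ minimize $p\mapsto\max_{p'}\frac1n\sum_kS_k(p',p)$. Up to the error in (B.1), this objective is zero at $p^*$ and at least $\lambda\|p-p^*\|_2^2$ at any $p$. The latter bound follows by taking $p'=p^*$. Hence, for $n$ large enough, $\|\hat p-p^*\|_\infty\le\zeta$ with probability at least $3/4$.

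*Stage 2.* Run $n'$ further meetings, and put $\kappa=\Lambda/n'$. Take $n'$ so large that $\kappa B\le\theta/4$ and that the error in (B.1) is at most $\zeta$ with probability at least $3/4$. Indexing these meetings from 1, let
$$E_j(p)=\prod_{k\le j}\big(1-\kappa S_k(\hat p,p)\big).$$
Let $\tau$ be the first $j$ with $\max_pE_j(p)>1+\theta/2$, or $n'$ if there is none. Then $0<E_\tau(p)\le1+\theta$ for all $p$. Define
$$M'(p)=M(\hat p)+E_\tau(p)\big(M(p)-M(\hat p)\big).$$
This function is continuous, and it takes values in $(0,1)$ by the choice of $\theta$. Since $\bar S_k(\hat p,p^*)=0$, the process $E_j(p^*)$ is a martingale with mean one given Stage 1. Thus $\mathbb EM'(p^*)=M(p^*)$.

With probability at least $1/2$, the good events of both stages occur. In that case $\bar S_k(\hat p,p)\ge\lambda\|\hat p-p\|_2^2-\zeta$. For all $j$ and $p$,
$$\log E_j(p)\le-\kappa\sum_{k\le j}S_k(\hat p,p)\le-\kappa j\lambda\|\hat p-p\|_2^2+\theta/6.$$
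Since $e^{\theta/6}\le1+\theta/2$, we get $\tau=n'$. If $\|p-\hat p\|_2>r$, then $E_\tau(p)\le e^{-3+1/6}<1/4$. Otherwise, $|M(p)-M(\hat p)|\le1/8$ and $E_\tau(p)\le2$. In both cases $|M'(p)-M(\hat p)|\le1/4$. ∎

***Proof of Theorem 2.*** Suppose that $F$ is continuous. We use a stop-or-rescale scheme in the spirit of [15]. Start with $M=F$. In each round, obtain $M'$ from Lemma B.1 and put
$$\pi_1=\tfrac12\min M',\qquad\pi_0=\tfrac12(1-\max M').$$
Output 1 with probability $\pi_1$ and 0 with probability $\pi_0$. Otherwise, begin a new round with
$$M=\frac{M'-\pi_1}{1-\pi_0-\pi_1}.$$
This function is again continuous with values in $(0,1)$.

Each round stops with conditional probability at least $\frac12\cdot\frac14$, so the protocol stops almost surely. Replace $M(p^*)$ by $Y$ once it stops. The successive values of $M(p^*)$ then form a bounded martingale, and so $\mathbb EY=F(p^*)$.

Conversely, suppose that (a) holds, and take thresholds that are i.i.d. uniform on $[0,1]$. Extend each curve to $[0,1]$ by its endpoint values. The laws of the first $n$ meetings under curves $p$ and $p'$ are within total variation distance $n\|p-p'\|_\infty$. Thus $\mathbb P(T\le n,Y=y)$ is continuous in the curve for $y=0,1$. Both $F$ and $1-F$ are increasing limits of continuous functions. They are both lower semicontinuous, so $F$ is continuous. ∎

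***Proof of Theorem 3.*** We use the space $\mathcal H$ and the two lemmas of Appendix C. We first produce a coin with success probability $u=\Phi(Q-x)$, and then pass to the target $f$.

*Step 1: inputs for Lemma C.2.* Choose $\alpha\in(0,1/4]$ with $[\Phi(-1),\Phi(1)]\subseteq[2\alpha,1-2\alpha]$. Let $\chi$ be a smooth cutoff that equals 1 on $[\Phi(-1),\Phi(1)]$ and is supported in a slightly larger interval. For small $s\ge0$, define
$$\Psi_s(y)=\chi(y)\big[\Phi(\Phi^{-1}(y)-s)-y\big],$$
extended $2\pi$-periodically in $y$. By Assumption 2, $s\mapsto\Psi_s$ is a $C^1$ map into $\mathcal H$ with $\Psi_0=0$. Its derivative is bounded by a constant $C_1$. For $t\in I$,
$$u+\Psi_{t-x}(u)=\Phi(Q-t).$$

The definition of $\ell_k$ and Lemma 1 extend to $\mathcal H$-valued functions. Set
$$X_k=g_k\ell_k(1),\qquad V_k=v_k\ell_k(1),\qquad R_k=v_k\ell_k(t\mapsto\Psi_{t-x}).$$
Then $|X_k|\le1$, $V_k\in\{-1,0,1\}$ and $\|R_k\|\le C_1\varepsilon$. Write $\mathbb E_{k-1}$ for expectation given $\mathcal F_{k-1}$. Lemma 1 gives $\lambda_k:=\mathbb E_{k-1}V_k=\mu_k(I)\ge\eta\nu\varepsilon/3$, and
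$$\|\mathbb E_{k-1}R_k\|\le C_1\varepsilon\lambda_k,\qquad|\mathbb E_{k-1}[X_k-uV_k-R_k(u)]|\le\phi b\lambda_k.$$
For small $\varepsilon_0$ and $b_0$, Lemma C.2 applies with $\lambda=\eta\nu\varepsilon/3$ and $\omega=\phi b$.

*Step 2: a coin with probability $u$.* Define a recursive procedure COIN.

1. Run Lemma C.2 on new meetings to obtain $(z,\rho)$.
2. Run Lemma C.1 for $\rho$, obtaining each coin it requests from a new call to COIN. Call the result $Z$.
3. Return 1 with probability $z+Z$, and 0 otherwise.

The last step is valid because $|Z|\le60\|\rho\|\le\min\{z,1-z\}$.

Number the calls in the order in which they start. Let $N$ be their total number, and let $N_i$ be the number of coins requested by call $i$. Each $N_i$ has conditional mean at most $1/2$, and $N\wedge n\le1+\sum_{i\le N\wedge n}N_i$. Taking expectations gives $\mathbb E(N\wedge n)\le2$ for all $n$. Hence COIN stops almost surely, and it uses $O((\nu\varepsilon)^{-2})$ meetings in expectation.

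Fix $Q$ and $b$. Let $D$ be the supremum of $|\mathbb P(\mathrm{COIN}=1)-u|$ over all admissible processes of tastes and belief errors. Given the past, each recursive call succeeds with probability within $D$ of $u$. Therefore $n$ such calls can be coupled with $n$ independent Bernoulli$(u)$ coins, with failure probability at most $nD$.

The number of requested coins is chosen in advance and has mean at most $1/2$. Also, $z+Z\in[0,1]$ for all coin values. So, given the outcome of the first step, the success probability is within $D/2$ of $z+\rho(u)$. Lemma C.2 now yields $D\le\phi b+D/2$, that is,
$$D\le2\phi b.$$
In particular, COIN is exact when $b=0$.

*Step 3: the target $f$.* Extend $f$ beyond $[0,1]$ by its cubic Taylor polynomials at the endpoints. Put $\rho_f(y)=\chi(y)f(x+\Phi^{-1}(y))$. Then $\rho_f(u)=f(Q)$, and $60\|\rho_f\|\le C_2$ for some $C_2\ge1$ depending only on $\Phi$ and $L$.

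Apply Lemma C.1 repeatedly to $\rho_f$, with coins from COIN, to obtain $Z_1,Z_2,\dots$. We have $|Z_j|\le C_2$. By the same coupling, each $Z_j$ has conditional mean within $C_2D$ of $f(Q)$.

Now apply Lemma C.2 to the unknown value $f(Q)$. Take $X_j=Z_j/C_2$, $R_j=0$ and independent $V_j\sim\mathrm{Bernoulli}(1/C_2)$. Its hypotheses hold with $\alpha=1/(2L)$, $\lambda=1/C_2$ and $\omega=C_2D$, after decreasing $b_0$ if needed. In $O(1)$ expected steps it returns $\rho=0$ and $z\in[0,1]$ with
$$|\mathbb Ez-f(Q)|\le2C_2\phi b.$$
Output $Y\sim\mathrm{Bernoulli}(z)$. Each step uses $O((\nu\varepsilon)^{-2})$ meetings in conditional expectation, which proves the time bound. ∎

***Proof of Corollary 1.*** Each $f_q$ is an average of functions $Q\mapsto\Phi(Q+a)$ with $a\in[-1,\bar a]$. So all the $f_q$ belong to one class $\mathcal C_L$. Compute $q$ from the certified record by the rating formula of [16]. Run Theorem 3 with target $f_q$ on a window of length $\varepsilon$ containing $q$, and repeat. Given the earlier certified reviews, each new one has the same law as in the unbiased market. ∎

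***Proof of Theorem 4.*** Use the target $f(Q)=(1+2Q)/4$ throughout, so that the certified reviews are i.i.d. Let $\hat Q_0=1/2$. For $n\ge1$, let $\hat Q_n$ be the projection of $2\bar Y_n-1/2$ onto $[0,1]$. Then $\mathbb E(\hat Q_n-Q)^2\le1/n$.

After $n$ certified reviews, use a window of length $\varepsilon_0/\sqrt{n+1}$ containing $\hat Q_n$, where we may assume $\varepsilon_0\le1$. Given the past, this stage takes $O(n+1)$ meetings in expectation. Each has squared error at most $2(\hat Q_n-Q)^2+2/(n+1)$. Each stage therefore contributes $O(1)$.

Put $m=\lceil\sqrt K\rceil$. The stages $n<m$ contribute $O(m)$. Doob's inequality for the reverse martingale $\bar Y_n$ gives $\mathbb E\sup_{n\ge m}(\hat Q_n-Q)^2\le4/m$. The at most $K$ meetings in later stages thus contribute at most $10K/m$. This proves the upper bound.

The lower bound follows the uninformative-price argument of [8]. Use the populations of Appendix A with
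$$Q_L=q=\tfrac12,\qquad Q_H=\tfrac12+\Delta,\qquad\Delta=\tfrac12K^{-1/4}.$$
By (A.1), the two laws of $K$ meetings have relative entropy at most $C_0\Delta^2\mathrm{Err}_L(K)$. If $\mathrm{Err}_L(K)\ge\sqrt K$, we are done. Otherwise the relative entropy is at most $C_0$.

Let $\mathcal A$ be the event that at least half of the displays exceed $1/2+\Delta/2$. The Bretagnolle–Huber inequality [6] states that $\mathbb P_L(\mathcal A)+\mathbb P_H(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}}$. Hence
$$\mathrm{Err}_L(K)+\mathrm{Err}_H(K)\ge\frac{K\Delta^2}8\cdot\frac{e^{-C_0}}2=\Omega(\sqrt K).\qquad∎$$

***Proof of Theorem 5.*** The policy does not depend on $K$, so consider an infinite career. If meetings end after removal, extend the record using fictitious ones. By Theorem 3, the record has law $\mathbb P_Q$ when there are no belief errors.

Let $\gamma(j)$ be the rate in period $j$, and let $H_j\ge0$ be the credit after that period. Then
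$$W(K)=\mathbb E\sum_{j\le K}\gamma(j)-\mathbb EH_K. \tag{B.2}$$
The credit changes by at most 1 per period. When it is at least 1, its drift is at most $-2\theta$, where $\theta=(h-\bar\gamma)/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\mathbb Ee^{\theta H_j}\le(1-\theta^2)\,\mathbb Ee^{\theta H_{j-1}}+e.$$
Thus $\mathbb EH_K$ is bounded, uniformly in $K$ and the taste process.

While the rate is positive, at most $\lceil1/\underline\gamma\rceil$ consecutive periods pass without a meeting. So the worker is either removed or receives infinitely many certified reviews. In both cases $\gamma(j)\to\gamma_\infty$ almost surely. Bounded convergence in (B.2) proves (i).

For (ii), the number of meetings needed for the first $n^*$ reviews has mean at most $C\,\mathbb E_Qn^*/(\nu\varepsilon)^2$. The number of periods with $\gamma(j)\ne\gamma_\infty$ is at most $1+\lceil1/\underline\gamma\rceil$ times that number of meetings. Now apply (B.2).

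For (iii), each $Y_n$ has conditional mean within $Cb_n$ of $f(Q)$. The strong law for bounded martingale differences gives $\bar Y_n\to f(Q)$. Hence $\gamma(j)\to\Gamma(f(Q))=\mathbb E_Q\gamma_\infty$, and (B.2) applies again.

Finally, by (2) and (B.2), $h$ times the expected number of meetings is at most $W(K)\le\bar\gamma K$. ∎

## C Auxiliary Lemmas

Let $\mathcal H$ be the Hilbert space of real $2\pi$-periodic functions $\rho(y)=\sum_{j\in\mathbb Z}\hat\rho_je^{\mathrm ijy}$ with
$$\|\rho\|^2=\sum_j(1+j^2)^3|\hat\rho_j|^2<\infty.$$
By Parseval's identity, $\|\rho\|$ is at most a constant times the $C^3$ norm. Since $\sum_j(1+j^2)^{-1}<4$, the Cauchy–Schwarz inequality gives
$$\|\rho\|_\infty\le\sum_j(1+j^2)|\hat\rho_j|\le2\|\rho\|. \tag{C.1}$$

The first lemma adapts the standard method of sampling a random term of a power series (see, e.g., [9]).

**Lemma C.1.** *For every $\rho\in\mathcal H$ there is a procedure that draws a number of coins with mean at most $1/2$, then reads that many coins, and returns a number $Z$ with $|Z|\le60\|\rho\|$. If the coins are independent Bernoulli$(u)$, then $\mathbb EZ=\rho(u)$.*

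*Proof.* Assume $\rho\ne0$. Fix $j\ne0$, and write $\xi_0,\xi_1,\dots$ for the coins. For each $n\ge2$, with probability $|j|^{2-n}/n!$, set
$$\zeta=(\mathrm i\operatorname{sgn}j)^n\xi_1\cdots\xi_n.$$
These probabilities sum to at most $e-2$. With the remaining probability set $\zeta=0$.

The variable $1+\mathrm i\xi_0/j+\zeta/j^2$ has mean $e^{\mathrm iu/j}$ and modulus at most $1+3/(2j^2)$. It reads at most $1+\sum_{n\ge2}n/n!<3$ coins on average. Let $\Pi_j$ be the product of $j^2$ independent copies, and let $\Pi_0=1$. Then $\mathbb E\Pi_j=e^{\mathrm iju}$ and $|\Pi_j|\le e^{3/2}<5$. The product reads at most $3j^2$ coins on average.

Select $j$ with probability $|\hat\rho_j|/(12\|\rho\|)$ and return
$$Z=12\|\rho\|\operatorname{Re}\big(\Pi_j\hat\rho_j/|\hat\rho_j|\big).$$
Return $Z=0$ with the remaining probability. By (C.1), the selection probabilities sum to at most $1/6$ and the expected number of coins is at most $1/2$. All the random indices can be drawn before any coin is read. The mean of $Z$ and the bound on $|Z|$ follow from those of $\Pi_j$. ∎

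The second lemma converts signed observations with unknown, varying weights into an estimate that always lies in $[0,1]$.

**Lemma C.2.** *Let $\alpha\in(0,1/4]$ and $\lambda\in(0,1]$ be known, and let $u\in[2\alpha,1-2\alpha]$ be unknown. Suppose that we observe an adapted sequence $X_k\in[-1,1]$, $V_k\in\{-1,0,1\}$, $R_k\in\mathcal H$ with $\|R_k\|\le1$. Suppose that $\lambda_k:=\mathbb E_{k-1}V_k\ge\lambda$ and that, for some $\omega\in[0,\alpha/4]$,*
$$\|\mathbb E_{k-1}R_k\|\le\frac{\alpha\lambda_k}{250},\qquad|\mathbb E_{k-1}[X_k-uV_k-R_k(u)]|\le\omega\lambda_k.$$
*Then a procedure depending only on $\alpha$ and $\lambda$ stops after at most $C_\alpha/\lambda^2$ steps in expectation. It returns $z\in\mathbb R$ and a linear combination $\rho$ of the $R_k$ such that*
$$60\|\rho\|\le\min\{z,1-z\},\qquad|\mathbb E[z+\rho(u)]-u|\le\omega.$$

*Proof.* We maintain a state $(y,z,\rho)$, which represents the quantity $z+yu+\rho(u)$. It starts at $(1,0,0)$, and the aim is to bring $y$ to zero. Put
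$$N(\rho)=\big(\alpha^2/4+60^2\|\rho\|^2\big)^{1/2},$$
and define the slacks
$$s^0=z+\alpha y-N(\rho),\qquad s^1=1-z-(1-\alpha)y-N(\rho).$$
Both start at $\alpha/2$. Let $\kappa=\alpha^2\lambda/20000$. At step $k$, compute $c_k=\min\{y,\kappa s^0,\kappa s^1\}$ from the current state and update
$$y\leftarrow y-c_kV_k,\qquad z\leftarrow z+c_kX_k,\qquad\rho\leftarrow\rho-c_kR_k.$$
Stop at the first step $\tau$ at which $y=0$.

*Feasibility.* Since $c_k\le y$, the value of $y$ stays nonnegative. The function $N$ is 60-Lipschitz, so each slack $s^i$ changes by at most $62c_k\le s^i/2$. Both slacks therefore stay positive. Their sum is $1-(1-2\alpha)y-2N(\rho)$, so both are at most 1. When $y=0$, positivity gives $60\|\rho\|\le\min\{z,1-z\}$.

*Drift of the slacks.* By concavity of the square root,
$$N(\rho-c_kR_k)-N(\rho)\le\frac{60^2\big(-2c_k\langle\rho,R_k\rangle+c_k^2\big)}{2N(\rho)}.$$
Since $N(\rho)\ge\max\{60\|\rho\|,\alpha/2\}$, the conditional mean of the right side is at most
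$$60c_k\|\mathbb E_{k-1}R_k\|+3600c_k^2/\alpha.$$
By (C.1) and the hypotheses, both $X_k-\alpha V_k$ and $(1-\alpha)V_k-X_k$ have conditional mean at least $(\alpha-\omega)\lambda_k-2\|\mathbb E_{k-1}R_k\|$. Since $1-1/4-62/250>1/2$, the increment of either slack satisfies
$$\mathbb E_{k-1}\Delta s^i\ge c_k\alpha\lambda/2-3600c_k^2/\alpha.$$
Now use $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, together with $c_k\le\kappa s^i\le\kappa$. This gives
$$\mathbb E_{k-1}\Delta\log s^i\ge\frac{c_k}{s^i}\Big(\frac{\alpha\lambda}2-\frac{3600\kappa}\alpha-62^2\kappa\Big)\ge\frac{\alpha\lambda c_k}{4s^i}. \tag{C.2}$$

*Running time.* By (C.2), $-\log s^0-\log s^1$ is a nonnegative supermartingale that starts at $2\log(2/\alpha)$. At each step with $c_k=\kappa\min\{s^0,s^1\}$, its expected decrease is at least $\alpha\lambda\kappa/4$. The expected number of such steps is thus at most $8\log(2/\alpha)/(\alpha\lambda\kappa)$.

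At every other step, $c_k=y$. The procedure then stops if $V_k=1$, which has conditional probability at least $\lambda$. The expected number of these steps is at most $1/\lambda$. Together, these bounds give $\mathbb E\tau\le C_\alpha/\lambda^2$.

*Mean.* All increments are bounded and $\mathbb E\tau<\infty$, so optional stopping applies. Since $y$ moves from 1 to 0,
$$\mathbb E\sum_{k\le\tau}c_k\lambda_k=1.$$
The quantity $z+yu+\rho(u)$ starts at $u$ and has increments $c_k(X_k-uV_k-R_k(u))$. At time $\tau$, therefore,
$$|\mathbb E[z+\rho(u)]-u|\le\omega\,\mathbb E\sum_{k\le\tau}c_k\lambda_k=\omega.\qquad∎$$
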